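# Experimental Design on Separatrices: Correcting Misspecified Dynamical Models at the Noise-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical model is known up to a correction with $s>1$ derivatives in $d$ variables. An experimenter prepares $K$ initial conditions and reads each trajectory once, through Gaussian noise of fixed variance. The known error rates for this problem are those of noisy regression, and are slower than $K^{-1/2}$.

We prove that for generic conservative mechanical systems on closed manifolds, the minimax uniform error is $K^{-s/d}$ up to logarithms. This is the rate available from $K$ exact evaluations of the force. It is attained by a sequential design, with experiments of logarithmic duration, that steers initial conditions onto the stable manifold of a saddle. For general equations we give a condition on the approximate model under which the same rate holds, and a complementary condition under which no design beats regression. The gain can be lost if the design is fixed in advance, and it is lost if the experiments have bounded duration or the correction is an arbitrary vector field.

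**Keywords.** Model misspecification, dynamical systems, sequential design, minimax rates, stable manifolds.

**AMS subject classifications.** 62K05, 62L05, 62G08, 37D10, 37M05.

## 1. Introduction

Differential equations built from first principles usually capture the dominant forces in a system and omit weaker ones. If the system can be prepared in a chosen state and observed, the omitted term can be estimated non-parametrically from experiments. Two questions then arise. How many experiments are needed, and what does the approximate model say about where to start them?

Shulkind, Horesh and Avron [1] addressed the second question. Following Kennedy and O'Hagan [2], they put a Gaussian process prior on the correction. They select initial conditions greedily, by the information gained along the trajectories of the approximate model. Their design is fixed in advance, and their data are exact states with noisy derivatives. They leave open both sequential design and measurement error in the states.

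The first question has since been studied with noisy states. For a vector field with $s$ derivatives on $\mathbb R^d$, Schötz [3] obtained the error $K^{-s/(2s+2+d)}$ from $K$ readings with known initial conditions. Schötz and Siebel [4] proved matching lower bounds for the observation schemes considered there. Henneuse [5] treats random initial conditions, and Yuan and Liu [6] study the minimax cost of sequentially chosen resets with noisy readouts. In ordinary regression over a Hölder class, sequential design does not improve the rate $K^{-s/(2s+d)}$ [7]. The much faster rate $K^{-s/d}$ belongs to exact data, whether function values [8] or noiseless trajectories [9].

In this study we show that sequential design can reach the exact-data rate with noisy states. The mechanism is visible in a pendulum with potential $V$. Launched from $x$ with speed $v$, it passes over the top precisely when $v^2/2>\max V-V(x)$. A crude sensor can tell whether this happened, so bisection on $v$ gains a binary digit of $V(x)$ at every step. Averaging readings would instead need four times as much data for each new digit.

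With several degrees of freedom, the threshold becomes a stable manifold, or *separatrix*, of higher codimension. There is then no pair of outcomes to bisect between. The initial conditions that linger near the saddle form a curved set of unknown shape, whose widths shrink at different exponential rates. Our main tool is an algorithm that follows this set using measurements of fixed accuracy, at any hyperbolic saddle. We obtain the following results.

- For generic conservative mechanical systems with $d$ degrees of freedom, the minimax uniform error in the force lies between $cK^{-s/d}$ and $C(\log^{d+1}K/K)^{s/d}$, at every fixed noise level (Theorems 4.5 and 5.1).
- For general equations, the same rate holds where the separatrices of the approximate model are transverse to the correction (Theorem 4.6). For scalar corrections to convergent analytic models, the projection of the separatrices decides, up to a null set, where regression rates can be beaten (Corollary 5.3).
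- Logarithmic duration is necessary, and so is some structure in the correction (Theorem 5.2). Fixed designs of the same duration are polynomially worse, already for pendulums (Theorem 5.4).

Several ingredients have precedents. Bisection gives fast rates in sequential estimation of boundaries [10, 11]. Horbelt and Timmer [12] demonstrated faster than root-$K$ scaling for finitely many parameters of deterministic systems, numerically and in some solvable cases. Shumaylov et al. [13] relate chaos to identifiability. Trajectories near saddles are computed by straddling and edge tracking [14, 15], by random search when there are several unstable directions [16, 17], and by fitting polynomials to a simulator [18]. To our knowledge, these works give neither a polylogarithmic query bound under coarse observation nor a non-parametric rate for the vector field.

**Study structure.** Section 2 formulates the problem. Section 3 prepares the recovery of a correction from points of a separatrix. Section 4 constructs the design and proves the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

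## 2. Problem Formulation

The state evolves on a smooth $n$-dimensional manifold, properly embedded in a Euclidean space, according to
$$\dot y=G(y)+F(y).$$
The approximate model $G$ is known and the correction $F$ is not. We write $\varphi_F^t$ for the flow, so that $\varphi_0^t$ is the flow of $G$.

Fix $s>1$. The space $C^s$ consists of functions with $\lceil s\rceil-1$ bounded derivatives, the last of which is Hölder of order $s-\lceil s\rceil+1$. Norms of vector fields are taken on a compact neighborhood of the trajectories involved. Constants $c,C>0$ may depend on the model, the class of corrections and the noise level. They do not depend on the budget, the duration or the particular correction. We consider two settings.

**(M) Mechanical systems.** Let $\mathcal X$ be a compact connected Riemannian manifold of dimension $d$, without boundary. The state is $y=(x,v)\in T\mathcal X$, and the motion is
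$$\nabla_t\dot x=-\nabla V(x).$$
Call a potential *peaked* if it attains its maximum at a single point, with negative definite Hessian. Peaked potentials are open and dense in $C^{s+1}$.

The true potential lies in a known class $\mathcal V$ of peaked potentials that is bounded in $C^{s+1}$ and closed, hence compact, under uniform convergence with two derivatives. A small closed $C^{s+1}$ ball about a peaked approximate potential $V_0$ is an example. The target is the force correction $f=\nabla V_0-\nabla V$ on $\Omega=\mathcal X$.

**(S) Structured corrections.** The state space is $\mathbb R^n$, the field $G$ is smooth, and
$$F(y)=B(y)f(\pi y).$$
Here $\pi$ selects the $d$ coordinates on which the correction depends, and $B$ is a known smooth $n\times m$ matrix field. The unknown $f:\mathbb R^d\to\mathbb R^m$ satisfies $\|f\|_{C^s}\le M$ and $\|f\|_\infty\le\varepsilon$, where $\varepsilon$ is a sufficiently small constant. The target is $f$ on a closed ball $\Omega\subset\mathbb R^d$.

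### 2.1. Initial Conditions

Experiments start in a compact set $\mathcal Y$. In setting (M) we take
$$\mathcal Y=\Big\{(x,v):\tfrac12|v|^2\le 1+\sup_{V\in\mathcal V}(\max V-\min V)\Big\}.$$
In setting (S), $\mathcal Y$ is a domain with smooth boundary on which $G$ points strictly inward. In both settings all trajectories stay in a fixed bounded set, so noise cannot be overcome by making the signal large. As in [1, 3, 4], the chosen initial condition is realized exactly. Section 4.3 relaxes this.

### 2.2. An Observation Model

Experiment $k$ consists of a choice of $y_k\in\mathcal Y$ and $t_k\in[0,T]$. It returns
$$Y_k=\varphi_F^{t_k}(y_k)+\sigma\xi_k,\qquad k=1,\dots,K,$$
where $\sigma>0$ and the $\xi_k$ are independent standard Gaussian vectors. A sequential design chooses $(y_k,t_k)$ using the earlier readings, possibly at random. The minimax risk is
$$\mathcal R(K,T)=\inf_{\text{design},\,\hat f}\ \sup_f\ \mathbb E\,\|\hat f-f\|_\Omega,$$
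where $\|\cdot\|_\Omega$ is the supremum norm on $\Omega$. We write $\mathcal R_{\rm fix}$ when all pairs $(y_k,t_k)$ must be chosen in advance.

Several readings of one trajectory can be simulated by repeating its initial condition. Our lower bounds therefore also cover that protocol, with $K$ the total number of readings.

## 3. Correction Estimation

The design will produce nearly exact equations for the correction on a net of points. Our estimator is any member of the class that satisfies them to a given tolerance. The choice can be made measurably from a countable dense subset, after doubling the tolerance. The next lemma, a standard sampling inequality, bounds the resulting error. We write $\mathbb B(x,\rho)$ for a ball.

**Lemma 3.1.** *Let $\beta>1$ and $\|e\|_{C^\beta}\le L$. Suppose that for all $x\in\Omega$,*
$$|e(x)|\le L\Big(h^\beta+h\sup_{\mathbb B(x,Lh)}|De|\Big).$$
*Then $\|e\|_\Omega\le Ch^\beta$ and $\|De\|_\Omega\le Ch^{\beta-1}$ for small $h$, where $C$ depends on $L,\beta,\Omega$.*

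*Proof.* For small $\rho$, the set $\Omega\cap\mathbb B(x,\rho)$ contains a coordinate ball of radius $c\rho$. On that ball the Taylor polynomial of $e$ at $x$ is bounded by $\|e\|_\Omega+C\rho^\beta$. Equivalence of norms on polynomials gives
$$\sup_{\mathbb B(x,\rho)}|De|\le C\big(\rho^{-1}\|e\|_\Omega+\rho^{\beta-1}\big).$$
Take $\rho=\Lambda h$ with $\Lambda\ge L$. The hypothesis gives $\|e\|_\Omega\le C\Lambda^{-1}\|e\|_\Omega+C\Lambda^{\beta-1}h^\beta$. A large constant $\Lambda$ yields the first bound, and the display yields the second. ∎

In setting (M), put $P_V=\max V-V$. A trajectory that comes to rest at the maximum satisfies
$$P_V(x)=\tfrac12|v|^2. \tag{3.1}$$
Its initial condition thus reveals a value of the potential. Such trajectories start from every position, by a classical variational argument [19]. We need a version that is uniform in the correction.

**Lemma 3.2.** *Let $V_0\in\mathcal V$ have maximizer $\bar x$, and let $U$ be a neighborhood of $(\bar x,0)$. There are $t_0,\varepsilon>0$ with the following property. If $V\in\mathcal V$ and $\|\nabla V-\nabla V_0\|_\infty\le\varepsilon$, then every $x$ has a velocity $v$ satisfying (3.1) whose trajectory under $V$ lies in $U$ for all $t\ge t_0$.*

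*Proof.* Minimize the action $\int_0^\infty(\frac12|\dot\gamma|^2+P_V(\gamma))\,dt$ over curves with $\gamma(0)=x$. Moving at unit speed to the maximizer $x_V$ of $V$ and stopping shows that the infimum is at most $C_0\operatorname{dist}(x,x_V)$.

A minimizer $\gamma$ exists by weak compactness in $H^1_{\rm loc}$ and lower semicontinuity. It solves the equation of motion, and each of its tails is also minimizing. The conserved quantity $\frac12|\dot\gamma|^2-P_V(\gamma)$ is integrable on $[0,\infty)$, so it is zero. This gives (3.1) and a uniform bound on the speed.

Let $\ell(\eta)>0$ be half the infimum of $P_{V_0}$ outside $\mathbb B(\bar x,\eta)$. For $\varepsilon$ small in terms of $\eta$, we have $P_V\ge\ell(\eta)$ outside this ball, and so $x_V$ lies inside it. If $\gamma(t)\notin\mathbb B(\bar x,2\eta)$, the speed bound shows that the action after time $t$ is at least $c\eta\ell(\eta)$.

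Choose $\eta'$ with $2C_0\eta'<c\eta\ell(\eta)$, and take $\varepsilon$ small for $\eta'$ as well. The total action is bounded, so $\gamma$ enters $\mathbb B(\bar x,\eta')$ before a time $t_0=C/\ell(\eta')$. Its remaining action is then at most $2C_0\eta'$, so it stays in $\mathbb B(\bar x,2\eta)$. By (3.1), it stays in $U$ if $\eta$ and $\varepsilon$ are small enough. ∎

## 4. Experimental Design

A *saddle* is a hyperbolic equilibrium $\bar y$ of $G$ with at least one unstable direction. We first solve a deterministic query problem near a saddle, and then implement the queries by experiments.

### 4.1. A Local Model of the Saddle

Let $A=e^{DG(\bar y)}$, and split
$$\mathbb R^n=E_0\oplus E_1\oplus\dots\oplus E_q$$
into $A$-invariant subspaces. Here $E_0$ is the stable subspace. For $j\ge1$, all eigenvalues on $E_j$ have modulus $\mu_j$, with $1<\mu_1<\dots<\mu_q$. Complex eigenvalues and Jordan blocks are allowed. Set $\mu_0=1$ and $\mu_{q+1}=\infty$.

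We write $z_j$, $z_{<j}$ and $z_{\ge j}$ for components, and use the norm $|z|=\max_j|z_j|$. Let $\alpha=\frac12\min(s-1,1)$. An *orbit* is a solution of
$$z(k+1)=Az(k)+g_k(z(k)),\qquad \|g_k\|_{C^{1+\alpha}(\mathbb R^n)}\le\kappa, \tag{4.1}$$
where the maps $g_k$ are unknown. A *query* $(a,k)$ returns $z(k)$ for the orbit with $z(0)=a$, with an arbitrary error of norm at most $\kappa$.

In Sections 4.1 and 4.2, constants depend only on $A$, $\alpha$ and the stated parameters. The number $\kappa$ is chosen small after all of them.

**Lemma 4.1.** *Let $1\le j\le q+1$ and $\mu_{j-1}<\nu<\mu_j$. Suppose that $\zeta_{<j}(0)=0$ and*
$$|\zeta(k+1)-A\zeta(k)|\le\kappa|\zeta(k)|+\beta\nu^{k-t},\qquad 0\le k<t.$$
*Then $|\zeta(k)|\le C_\nu\,\nu^{k-t}\big(|\zeta_{\ge j}(t)|+\beta\big)$ for $0\le k\le t$.*

*Proof.* With $\omega(k)=\zeta(k+1)-A\zeta(k)$, we have
$$\begin{aligned}
\zeta_{<j}(k)&=A^k\zeta_{<j}(0)+\sum_{l<k}A^{k-1-l}\omega_{<j}(l),\\
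\zeta_{\ge j}(k)&=A^{k-t}\zeta_{\ge j}(t)-\sum_{k\le l<t}A^{k-1-l}\omega_{\ge j}(l).
\end{aligned}\tag{4.2}$$
The series $\sum_{i\ge0}\nu^{-i}\|A^i|_{E_{<j}}\|$ and $\sum_{i\ge0}\nu^{i}\|A^{-i}|_{E_{\ge j}}\|$ converge. Hence $S=\max_k\nu^{t-k}|\zeta(k)|$ satisfies $S\le C(|\zeta_{\ge j}(t)|+\kappa S+\beta)$. For small $\kappa$ the middle term is absorbed. ∎

Applying (4.2) to an orbit, for which $|\omega|\le\kappa$, gives
$$|z_0(k)|\le C(|z_0(0)|+\kappa),\qquad |z_{\ge j}(k)|\le C(|z_{\ge j}(t)|+\kappa) \tag{4.3}$$
for $j\ge1$ and $k\le t$.

For $1\le j\le q$, fix $\nu_j\in(\mu_{j-1},\mu_j)$ with $\nu_j^{1+\alpha}>\mu_j$. By Lemma 4.1, two orbits with $z_{<j}(0)=z'_{<j}(0)$ satisfy
$$|z(k)-z'(k)|\le C\nu_j^{k-t}\,|z_{\ge j}(t)-z'_{\ge j}(t)|,\qquad k\le t. \tag{4.4}$$

The next lemma is the basis of the algorithm. Once the faster components are held near zero, the $E_j$ component at time $t$ is almost affine in its initial value. The error does not grow with $t$.

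**Lemma 4.2.** *Let $1\le j\le q$, and let the orbits $z,z^0,\dots,z^J$ have the same $E_{<j}$ component at time $0$. Suppose that*
$$z_j(0)=\sum_i\theta_iz^i_j(0),\qquad \sum_i\theta_i=1,\qquad \sum_i|\theta_i|\le\Theta.$$
*Suppose also that $|z^i_j(t)|\le2$, and that all these orbits have $E_{>j}$ component of norm at most $\eta\le1$ at time $t$. Then*
$$\Big|z_j(t)-\sum_i\theta_iz^i_j(t)\Big|\le C_\Theta(\eta+\kappa).$$

*Proof.* Let $\bar z=\sum_i\theta_iz^i$. By (4.4), $|z^i(k)-\bar z(k)|\le C_\Theta\nu_j^{k-t}$. Expand $g_k$ about $\bar z(k)$. The linear terms cancel, which leaves
$$\Big|\sum_i\theta_ig_k(z^i(k))-g_k(\bar z(k))\Big|\le C_\Theta\,\kappa\,\nu_j^{(1+\alpha)(k-t)}.$$
Choose $\nu\in(\mu_j,\mu_{j+1})$ with $\nu\le\nu_j^{1+\alpha}$. Then $\zeta=z-\bar z$ has $\zeta_{\le j}(0)=0$ and
$$|\zeta(k+1)-A\zeta(k)|\le\kappa|\zeta(k)|+C_\Theta\kappa\nu^{k-t}.$$
Since $|\zeta_{>j}(t)|\le(1+\Theta)\eta$, Lemma 4.1 with index $j+1$ gives the claim. ∎

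### 4.2. Proposed Method

At level $j$, Algorithm 1 maintains a simplex of initial values whose image at time $k$ is close to the standard simplex of $E_j$. It measures this image and interpolates to obtain the simplex for time $k+1$. Every trial point first has its faster components tuned by a recursive call.

> **Algorithm 1.** $\mathrm{Tune}_j(b,t)$, for $b\in E_{<j}$ and an integer $t\ge0$.
>
> 1. If $j=q+1$, return $b$.
> 2. Let $\mathbf e_0=0$ and let $\mathbf e_1,\dots,\mathbf e_J$ be an orthonormal basis of $E_j$. Set $p^i\leftarrow\mathbf e_i$ for $0\le i\le J$.
> 3. For $k=0,\dots,t$:
>    - For each $i$, set $a^i\leftarrow\mathrm{Tune}_{j+1}(b+p^i,k)$. Query $(a^i,k)$, and let $u^i$ be the $E_j$ component of the answer.
>    - If $k=t$, return $a^0$.
>    - Let $L$ be the affine map of $E_j$ with $L(u^i)=p^i$ for all $i$. Set $p^i\leftarrow L(A^{-1}\mathbf e_i)$ for all $i$.

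**Theorem 4.3.** *There are $R\ge1$, $C$ and $\kappa>0$, depending only on $A$ and $\alpha$, such that the following hold for $b$ in the closed unit ball $\mathbb B_0$ of $E_0$.*

1. *Exactly one bounded orbit has $z_0(0)=b$, and it stays in $\{|z|\le R\}$. Its initial point is $b+w(b)$, where $w:\mathbb B_0\to E_{\ge1}$ satisfies $\|w\|_{C^{1+\alpha}}\le C$. Any two such orbits converge to each other.*
2. *$\mathrm{Tune}_1(b,t)$ returns a point within $C\nu_1^{-t}$ of $b+w(b)$.*
3. *It makes at most $C(t+1)^q$ queries. Each query $(a,k)$ has $k\le t$, and its orbit stays in $\{|z|\le R\}$ up to time $k$.*

*Proof.* **Bounded orbits.** This is the Lyapunov–Perron construction. Let $t\to\infty$ in (4.2), with $j=1$. The bounded orbits are exactly the solutions in $\ell^\infty$ of
$$z=(A^kb)_{k\ge0}+\mathcal G\,g(z), \tag{4.5}$$
where $g(z)=(g_k(z(k)))_k$ and the linear operator $\mathcal G$ has an exponentially decaying kernel.

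The map $\mathcal Gg$ has $C^{1+\alpha}$ norm at most $C\kappa$ on $\ell^\infty$, so it is a contraction. This gives existence, uniqueness and a uniform bound. The derivative in $b$ is $(I-\mathcal G\,Dg(z))^{-1}(A^k|_{E_0})_k$, which is $\alpha$-Hölder. For two solutions, (4.5) gives
$$\limsup_k|z(k)-z'(k)|\le C\kappa\limsup_k|z(k)-z'(k)|,$$
so the upper limit is zero.

**Accuracy.** We show by downward induction on $j$ that the orbit returned by $\mathrm{Tune}_j(b,t)$, for any $b\in E_{<j}$, satisfies
$$z_{<j}(0)=b,\qquad |z_{\ge j}(t)|\le C_j\kappa. \tag{4.6}$$
For $j=q+1$ this is trivial. For $j\le q$, let $z^i$ be the orbit of $a^i$ at stage $k$. The induction hypothesis gives $|z^i_{>j}(k)|\le C_{j+1}\kappa$. It therefore suffices to prove, with $C_j\ge C_{j+1}$, that
$$|z^i_j(k)-\mathbf e_i|\le C_j\kappa\quad\text{for all } i. \tag{4.7}$$

At stage $0$ the left side is zero. Assume (4.7) at stage $k$. If $(C_j+1)\kappa$ is small, the $u^l$ are affinely independent. Moreover, for each $i$,
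$$A^{-1}\mathbf e_i=\sum_l\theta_lu^l,\qquad\sum_l\theta_l=1,\qquad\sum_l|\theta_l|\le\Theta,$$
where $\Theta$ depends only on $A$.

Let $z$ be the $i$-th orbit of stage $k+1$. The update gives $z_j(0)=\sum_l\theta_lz^l_j(0)$. Also $|z_{>j}(k+1)|\le C_{j+1}\kappa$, so (4.3) gives $|z_{>j}(k)|\le C(C_{j+1}+1)\kappa$. Apply Lemma 4.2 at time $k$, and use $|u^l-z^l_j(k)|\le\kappa$. We obtain
$$|z_j(k)-A^{-1}\mathbf e_i|\le C(C_{j+1}+1)\kappa.$$
One step of (4.1) now gives (4.7) at stage $k+1$, with $C_j=C'(C_{j+1}+1)$. The constant $C'$ does not depend on $C_j$ or $k$, so both inductions close.

For $j=1$, compare the returned orbit with the bounded orbit using (4.4). This proves statement 2.

**Queries.** Each level of recursion multiplies the number of queries by at most $C(t+1)$, which gives the count.

We claim that every query $(a',k')$ made during $\mathrm{Tune}_j$ has $|z'_{\ge j}(k')|\le R_j$, with $R_j$ independent of $\kappa$. For direct queries the bound $2$ holds, by (4.6) and (4.7). Any other query is made inside a call to $\mathrm{Tune}_{j+1}$ that returns some $a^i$ at a stage $k\ge k'$. Its orbit $z'$ has $z'_{\le j}(0)=z^i_{\le j}(0)$, and by induction $|z'_{>j}(k')|\le R_{j+1}$. By (4.3), $|z^i_{\ge j}(k')|\le C$. Then (4.4), with index $j+1$ and horizon $k'$, gives $|z'(k')-z^i(k')|\le C(R_{j+1}+1)$. This proves the claim.

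For $j=1$, the claim and (4.3) bound the whole orbit up to time $k'$. ∎

### 4.3. Locating the Separatrix

Let $G\in C^s$ have a saddle $\bar y$ with stable manifold $W$. Near $\bar y$ we use coordinates in which $\bar y=0$. Fix $R$ and $\kappa$ from Theorem 4.3.

**Theorem 4.4.** *There is $r_0>0$ with the following property. Let $y^*\in W$ satisfy $|\varphi_0^t(y^*)|\le r_0$ for $t\ge t_0$, where $t_0\ge0$. Let $0<r\le r_0$, and suppose that*
$$\Psi(a)=\varphi_0^{-t_0}\big(\varphi_0^{t_0}(y^*)+ra\big)$$
*is defined and lies in $\mathcal Y$ for $|a|\le3R$. Then, for $F$ in a bounded subset of $C^s$ with $\|F\|_\infty$ small enough, there are embeddings $\Gamma_F:\mathbb B_0\to\mathcal Y$ such that:*

1. *The $\Gamma_F$ are bounded in $C^{1+\alpha}$. As $\|F\|_\infty\to0$, they and their derivatives converge uniformly to those of $\Gamma_0$. The map $\Gamma_0$ parametrizes a neighborhood of $y^*=\Gamma_0(0)$ in $W$.*
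2. *The true trajectories from $\Gamma_F(\mathbb B_0)$ converge to one another, and $G+F$ is tangent to $\Gamma_F(\mathbb B_0)$ at its interior points.*
3. *If $|a|\le1$ and $|\varphi_F^t(\Psi(a))-\varphi_0^t(y^*)|\le r$ for all $t\ge t_0$, then $\Psi(a)\in\Gamma_F(\mathbb B_0)$.*
4. *Given $b\in\mathbb B_0$ and $0<\delta<1/2$, a design that does not know $F$ finds $\Gamma_F(b)$ to within $\delta$, with probability at least $1-\delta$. It uses at most $C\log^{q+1}(1/\delta)$ experiments, each of duration at most $C\log(1/\delta)$.*

*Proof.* Put $y^*_k=\varphi_0^{t_0+k}(y^*)$. For the true trajectory from $\Psi(a)$, set
$$z(0)=a,\qquad z(k)=r^{-1}\big(\varphi_F^{t_0+k}(\Psi(a))-y^*_k\big)\quad(k\ge1).$$
While $|z(k)|\le3R$, we have $z(k+1)=Az(k)+\tilde g_k^F(z(k))$, where
$$\begin{aligned}
\tilde g^F_0(z)&=r^{-1}\big(\varphi_F^{t_0+1}(\Psi(z))-y^*_1\big)-Az,\\
\tilde g^F_k(z)&=r^{-1}\big(\varphi_F^1(y^*_k+rz)-y^*_{k+1}\big)-Az\quad(k\ge1).
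\end{aligned}$$

For $F=0$, these maps vanish at $0$ and have derivative $D\varphi_0^1(y^*_k+rz)-A$. Their $C^{1+\alpha}$ norms therefore tend to zero with $r_0$, uniformly in $k$, $y^*$ and $t_0$.

Now fix $r$ and $t_0$. The differences $\tilde g^F_k-\tilde g^0_k$ are $O(\|F\|_\infty)$ by Gronwall's inequality, and they are bounded in $C^{1+2\alpha}$. By interpolation they tend to zero in $C^{1+\alpha}$, uniformly in $k$.

Multiply $\tilde g_k^F$ by a fixed cutoff supported in $\{|z|<3R\}$ and equal to $1$ on $\{|z|\le2R\}$. Taking $r_0$ small and then $\|F\|_\infty$ small gives a system (4.1) that agrees with the true one on $\{|z|\le2R\}$. Let $w_F$ be its graph function from Theorem 4.3, and define
$$\Gamma_F(b)=\Psi(b+w_F(b)).$$

The contraction (4.5) gives $\|w_F-w_0\|_\infty\le C\|F\|_\infty$. Together with the $C^{1+\alpha}$ bound, this proves the convergence in statement 1. For $F=0$ the zero sequence is an orbit, and the bounded orbits lie in the local stable manifold of $\bar y$. This completes statement 1. Statement 3 and the convergence in statement 2 follow from Theorem 4.3(1).

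For tangency, take $y=\Gamma_F(b)$ with $|b|<1$. The sequence $z(k)$ associated with $\varphi_F^\tau(y)$ differs from that of $y$ by $O(|\tau|)$, uniformly in $k$. For small $|\tau|$ it stays in $\{|z|\le2R\}$, so it is a bounded orbit. Hence $\varphi_F^\tau(y)\in\Gamma_F(\mathbb B_0)$.

For statement 4, run $\mathrm{Tune}_1(b,t)$ with $t=\lceil C\log(1/\delta)\rceil$ and apply $\Psi$ to the output. A query with $k=0$ needs no experiment. Answer any other query $(a,k)$ by repeating the experiment $(\Psi(a),t_0+k)$ a total of $N$ times. Average the readings, project the average to the closed coordinate neighborhood, and convert it to the variable $z$.

If all earlier answers were valid, Theorem 4.3(3) shows that the queried orbit is unaffected by the cutoff. The new answer then has error at most $\kappa$, except with conditional probability $Ce^{-cN}$. Take $N=\lceil C\log(1/\delta)\rceil$ and sum over the queries. If an invalid answer leads to a degenerate simplex or a request with $|a|>R$, stop and return $y^*$. ∎

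**Remark.** The proof needs answers of fixed accuracy only. It therefore tolerates a sensor with a sufficiently small unknown bias, or with a sufficiently fine fixed resolution. Since durations are $O(\log(1/\delta))$, Gronwall's inequality shows that it also tolerates preparation errors and disturbances of size $\delta^{C}$. The design obtains its accuracy from precise preparation.

### 4.4. Mechanical Systems

**Theorem 4.5.** *In setting (M), for every $\sigma>0$ there is $C$ such that for all $K\ge2$,*
$$\mathcal R(K,C\log K)\le C\Big(\frac{\log^{d+1}K}{K}\Big)^{s/d}.$$

*Proof.* We may assume that $K$ is large.

**Small corrections.** Fix $V_0\in\mathcal V$ as the approximate model. The equilibrium $\bar y=(\bar x,0)$ has eigenvalues $\pm\sqrt{\lambda}$, where $\lambda$ runs over the eigenvalues of $-\operatorname{Hess}V_0(\bar x)$. It is thus a saddle with $\dim E_0=d$ and $q\le d$.

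Take $y^*=\bar y$. Choose $r\le r_0$ so that $\frac12|v|^2+V_0(x)\le\max V_0+1$ on the coordinate ball of radius $3Rr$. By conservation of energy, $\Psi$ takes values in $\mathcal Y$ for every $t_0$. Now take $t_0$ from Lemma 3.2, with $U$ the coordinate ball of radius $r/2$.

Suppose that $\|\nabla V-\nabla V_0\|_\infty\le\varepsilon(V_0)$, a sufficiently small constant. For any $x$, let $y=(x,v)$ be given by Lemma 3.2. Then $\varphi_0^{t_0}(y)$ is within $r/2$ of $\varphi_F^{t_0}(y)\in U$, so $y=\Psi(a)$ with $|a|\le1$. By Theorem 4.4(3), $y\in\Gamma_F(\mathbb B_0)$.

Hence $\Gamma_F(\mathbb B_0)$ projects onto all of $\mathcal X$. By Theorem 4.4(2), all its points have the same energy, so they all satisfy (3.1).

Take an $h$-net of $\mathbb B_0$ with at most $Ch^{-d}$ points. Locate their images under $\Gamma_F$ with $\delta=h^{s+1+d}$, obtaining points $(\hat x_i,\hat v_i)$. All searches succeed with probability at least $1-Ch^{s+1}$. On that event the $\hat x_i$ form a $Ch$-net of $\mathcal X$, because $\Gamma_F$ is Lipschitz, and
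$$\big|P_V(\hat x_i)-\tfrac12|\hat v_i|^2\big|\le Ch^{s+1}.$$

Choose $\hat V\in\mathcal V$ satisfying the same inequalities, or arbitrarily if none does. Lemma 3.1, with $e=P_V-P_{\hat V}$ and $\beta=s+1$, gives $\|\nabla\hat V-\nabla V\|_\infty\le Ch^s$. The loss is always bounded, so the expected loss is also at most $Ch^s$.

The number of experiments is at most $Ch^{-d}\log^{d+1}(1/h)$. This is at most $K/2$ for $h=C'(\log^{d+1}K/K)^{1/d}$.

**The whole class.** By compactness, finitely many of the sets $\{\|\nabla V-\nabla V_0\|_\infty<\varepsilon(V_0)/2\}$ cover $\mathcal V$. Let $\varepsilon_*$ be the smallest of their radii.

The pairs $V,V'\in\mathcal V$ with $\|\nabla V-\nabla V'\|_\infty\ge\varepsilon_*$ form a compact set. Each pair gives different outcomes in some experiment of duration at most $1$ started at rest. Therefore finitely many experiments separate all such pairs by a fixed margin.

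Repeat these experiments $C\log K$ times, and choose a potential consistent with the averages. With probability at least $1-K^{-s/d}$, its force is within $\varepsilon_*$ of the truth. A covering set that contains it supplies a model $V_0$ to which the first part applies. ∎

### 4.5. Structured Corrections

Without conservation of energy, we use the tangency of $G+F$ to the separatrix.

**Definition.** In setting (S), a point $x\in\mathbb R^d$ is *visible* if there are finitely many points $y_l\in\operatorname{int}\mathcal Y$ with $\pi y_l=x$, each on the stable manifold $W_l$ of a saddle of $G$, such that:

- $\pi(T_{y_l}W_l)=\mathbb R^d$ for every $l$;
- no nonzero $\zeta\in\mathbb R^m$ has $B(y_l)\zeta\in T_{y_l}W_l$ for every $l$.

The point $x$ is *hidden* if every trajectory of $G$ from $\mathcal Y\cap\pi^{-1}(x)$ converges to a linearly stable equilibrium.

Both conditions are open, and neither involves $f$. For example, consider $\ddot x=g(x,\dot x)+f(x)$, where $g$ may include friction and $f$ need not be a gradient. Suppose that a saddle has a $d$-dimensional stable manifold $W$. At a regular point of $\pi|_W$, the tangent space contains no nonzero vector $(0,\zeta)$. By Sard's theorem, almost every point of $\pi(W\cap\operatorname{int}\mathcal Y)$ is visible.

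**Theorem 4.6.** *In setting (S), suppose that every point of $\Omega$ is visible. Then, for $\varepsilon$ small enough and all $K\ge2$,*
$$\mathcal R(K,C\log K)\le C\Big(\frac{\log^{n-d+1}K}{K}\Big)^{s/d}.$$

*Proof.* Fix $x_0\in\Omega$, with points $y_l$ as in the definition. Apply Theorem 4.4 at each $y_l$, choosing $t_0$ large and then $r$ small. Let $\Gamma_{l,F}$ be the resulting maps. Let $\Pi_{l,F}(b)$ be the orthogonal projection onto the normal space of the image at $\Gamma_{l,F}(b)$.

By visibility and Theorem 4.4(1), there is $\rho\in(0,1/2)$ such that, for small $\varepsilon$,
$$\sum_l\big|\Pi_{l,F}(b_l)\,B(\Gamma_{l,F}(b_l))\,\zeta\big|\ge c|\zeta|\qquad\text{whenever all }|b_l|\le\rho. \tag{4.8}$$

Choose a $d$-dimensional subspace on which $D(\pi\Gamma_{l,0})(0)$ is invertible, and let $\mathcal D_l$ be its disc of radius $\rho$. By the inverse function theorem and Theorem 4.4(1), $\pi\Gamma_{l,F}(\mathcal D_l)$ contains a neighborhood of $x_0$ that is independent of $F$. Intersect these neighborhoods over $l$, and cover $\Omega$ by finitely many of the resulting sets.

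Take an $h$-net in each of the finitely many discs. Put $\tau=h^{s/\alpha}$ and $\delta=\tau h^{s+d}$. For each net point $b$, locate $\Gamma_{l,F}$ to accuracy $\delta$ at $b$ and at its translates by $\tau$ along a basis of the stable subspace. All searches succeed with probability at least $1-Ch^s$.

On that event, difference quotients give $D\Gamma_{l,F}(b)$ to within $C(\tau^\alpha+\delta/\tau)\le Ch^s$. We thus obtain $\hat y$ and $\hat\Pi$ within $Ch^s$ of $y=\Gamma_{l,F}(b)$ and $\Pi=\Pi_{l,F}(b)$. Tangency says that $\Pi(G(y)+B(y)f(\pi y))=0$, so
$$\big|\hat\Pi\big(G(\hat y)+B(\hat y)f(\pi\hat y)\big)\big|\le Ch^s.$$

Choose $\hat f$ in the class satisfying all these inequalities, or arbitrarily if none does. Then $e=f-\hat f$ satisfies $|\Pi B(y)e(\pi y)|\le Ch^s$ at every net point. Given $x\in\Omega$, choose a covering set that contains it, and for each $l$ a net point with $|\pi y-x|\le Ch$. By (4.8),
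$$|e(x)|\le C\Big(h^s+h\sup_{\mathbb B(x,Ch)}|De|\Big).$$
Lemma 3.1 gives $\|e\|_\Omega\le Ch^s$.

Each stable subspace has dimension at least $d$, so $q\le n-d$. The cost is at most $Ch^{-d}\log^{n-d+1}(1/h)$, and we choose $h$ to meet the budget. ∎

## 5. Limits of Experimental Design

In setting (M), we now assume that $\mathcal V$ contains a $C^{s+1}$ ball about $V_0$. Fix a design, and let $\mathbb P_F$ be the law of its data. The chain rule gives
$$\mathrm{KL}(\mathbb P_F\|\mathbb P_{F'})=\frac1{2\sigma^2}\,\mathbb E_F\sum_{k=1}^K\big|\varphi_F^{t_k}(y_k)-\varphi_{F'}^{t_k}(y_k)\big|^2. \tag{5.1}$$
By the inequalities of Le Cam and Fano [20], the worst-case risk is at least $c\eta$ in either of these cases:

- two corrections are $\eta$ apart on $\Omega$, and their laws have divergence at most $1$;
- $2^N$ corrections, with $N\ge4$, are pairwise $\eta$ apart on $\Omega$, and $\mathrm{KL}(\mathbb P_F\|\mathbb Q)\le N/4$ for all of them and a common $\mathbb Q$.

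For small $h$, place $N\asymp h^{-d}$ disjoint balls of radius $h$ in $\Omega$. Let $f_i$ be a rescaled smooth bump on the $i$-th ball, with $\|f_i\|_\infty\asymp h^s$. In setting (M), take the gradient of a bump of height proportional to $h^{s+1}$. With small enough constants, every sum of distinct $f_i$ belongs to the class. Write $F_i$ for the corresponding vector fields.

### 5.1. Optimality of the Rate

**Theorem 5.1.** *In both settings, $\mathcal R(K,\infty)\ge cK^{-s/d}$.*

*Proof.* Let $\mathbb Q$ be the law of the data when every reading is pure noise. States are bounded, so the chain rule gives $\mathrm{KL}(\mathbb P_F\|\mathbb Q)\le CK$. Apply Fano's inequality to the $2^N$ sums of bumps, with $h=cK^{-1/d}$. ∎

### 5.2. Duration, Separatrices and Structure

Differentiating $\varphi_F^{t-\tau}\circ\varphi_0^\tau$ and $\varphi_0^{t-\tau}\circ\varphi_F^\tau$ in $\tau$ gives the Alekseev–Gröbner formulas
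$$\begin{aligned}
\varphi_F^t(y)-\varphi_0^t(y)&=\int_0^t\big(D\varphi_F^{t-\tau}\,F\big)(\varphi_0^\tau y)\,d\tau\\
&=\int_0^t\big(D\varphi_0^{t-\tau}\,F\big)(\varphi_F^\tau y)\,d\tau.
\end{aligned}\tag{5.2}$$

**Theorem 5.2.**

1. *In both settings, $\mathcal R(K,T)\ge c\,(Ke^{CT})^{-s/(2s+d)}$.*
2. *In setting (S), if every point of $\Omega$ is hidden, then $\mathcal R(K,\infty)\ge cK^{-s/(2s+d)}$.*
3. *In setting (S), let $d=m=n$ and $B=I$, so that $F$ is an arbitrary small vector field. If $G$ does not vanish identically on $\Omega$, then $\mathcal R(K,\infty)\ge cK^{-s/(2s+2+d)}$.*

*Proof.* Suppose that $\sum_i|\varphi_{F_i}^t(y)-\varphi_0^t(y)|\le\Delta$ for every admissible experiment. By (5.1), some $i$ has $\mathrm{KL}(\mathbb P_0\|\mathbb P_{F_i})\le CK\Delta^2h^d$. The risk is therefore at least $ch^s$ whenever $K\Delta^2h^d$ is a small enough constant. It remains to bound $\Delta$.

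For statement 1, $\|D\varphi_{F_i}^t\|\le Ce^{Ct}$ and the supports of the $F_i$ are disjoint. The first formula in (5.2) gives $\Delta\le Ce^{CT}h^s$.

For statement 2, each linearly stable equilibrium has a neighborhood that is forward invariant and uniformly contracted in an adapted norm. This persists under corrections that are small together with their first derivatives. The compact set $\mathcal Y\cap\pi^{-1}(\Omega)$ enters finitely many such neighborhoods within a bounded time. Since $\|DF_i\|_\infty=O(h^{s-1})$, we have $\|D\varphi_{F_i}^t\|\le Ce^{-ct}$ on this set for small $h$. Now (5.2) gives $\Delta\le Ch^s$ for all durations.

For statement 3 we use different alternatives. Place the balls where $|G|\ge c$, and let $u_i$ be scalar bumps of height $c'h^{s+1}$. Define $F_i$ by
$$G+F_i=\frac{G}{1+G\cdot\nabla u_i}.$$
For small $c'$ and $h$, the field $F_i$ is in the class and $\|F_i\|_\infty\asymp h^s$. Its flow is a time change, $\varphi_{F_i}^t(y)=\varphi_0^\theta(y)$, where
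$$\theta+u_i(\varphi_0^\theta y)=t+u_i(y).$$
Since $\|G\cdot\nabla u_i\|_\infty\le\frac12$, we get $|\theta-t|\le2|u_i(y)|+2|u_i(\varphi_0^ty)|$. Summing over $i$ gives $\Delta\le Ch^{s+1}$. ∎

Statement 1 shows that the rates of Section 4 require $T\ge c\log K$. Statement 3 has the exponent of [3, 4]. It shows that no design or duration improves this exponent for unstructured corrections, even near a chaotic model.

**Corollary 5.3.** *In setting (S), let $m=1$ and let $G$ and $B$ be real analytic. Suppose that every trajectory of $G$ in $\mathcal Y$ converges to a hyperbolic equilibrium. Suppose also that no saddle has a stable manifold to which $B$ is everywhere tangent. Define*
$$\mathcal S=\pi\big(\{y\in\mathcal Y:\varphi_0^t(y)\text{ converges to a saddle}\}\big).$$
*Almost every $x\in\mathcal S$ is the center of a ball $\Omega$ on which, for small $\varepsilon$, the risk $\mathcal R(K,\infty)$ is $K^{-s/d}$ up to logarithms. Every $x\notin\mathcal S$ is the center of a ball on which it is at least $cK^{-s/(2s+d)}$.*

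*Proof.* Points outside $\mathcal S$ are hidden. By Theorems 4.6, 5.1 and 5.2, it suffices to show that almost every point of $\mathcal S$ is visible.

There are finitely many saddles in $\mathcal Y$. Each stable manifold $W$ is a connected immersed analytic manifold, transverse to $\partial\mathcal Y$. The set where $B$ is tangent to $W$ is a proper analytic subset, so it is null in $W$.

By Sard's theorem, almost every $x$ is a regular value of $\pi$ on both $W$ and $W\cap\partial\mathcal Y$. For such $x$, the fiber $W\cap\pi^{-1}(x)$ is transverse to $\partial\mathcal Y$. If it meets $\mathcal Y$, it therefore meets $\operatorname{int}\mathcal Y$ in a nonempty relatively open set. By Fubini's theorem, the tangency set is null in almost every fiber. That open set then contains a point where $B$ is not tangent to $W$, and this point makes $x$ visible. ∎

### 5.3. Fixed Designs

**Theorem 5.4.** *In setting (M), let $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$ and $V_0(x)=\sum_jV_j(x_j)$, where each $V_j$ is smooth and peaked with nondegenerate critical points. Then for $T\ge1$,*
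$$\mathcal R_{\rm fix}(K,T)\ge c\,(KT)^{-5s/(2s+5d)}.$$

*Proof.* The translates $V_0(\cdot-\theta)$, for $\theta$ in a small cube, lie well inside the ball contained in $\mathcal V$. Each has conserved partial energies $H_j=\frac12v_j^2+V_j(x_j-\theta_j)$.

Let $0<\eta\le1$. Call an initial condition *critical* if some $H_j$ is within $2\eta$ of a critical value of $V_j$. By nondegeneracy, the preimage under $V_j$ of an interval of length $4\eta$ has measure at most $C\sqrt\eta$. Averaging over $\theta$, we find a translate for which the expected number of critical experiments is at most $CK\sqrt\eta$. This step uses that the design is fixed. Take this translate as the reference flow $\varphi_0$.

Consider one planar factor, with energy $H$ and vector field $Z$, so that $|Z|=|\nabla H|$. On a level at distance at least $\eta$ from the critical values, $|Z|^2\ge c\eta$. Write a solution of the variational equation as
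$$\zeta=aZ+b\,\nabla H/|Z|^2.$$
Then $b=\nabla H\cdot\zeta$ is constant. Since $Z$ also solves the variational equation, substitution gives $|\dot a|\le C|b|/|Z|^2$. Hence $\|D\varphi_0^t\|\le C(1+t)/\eta$ whenever all partial energies lie on such levels.

Let $F$ be any sum of bumps. Put $\gamma=T^2h^s$, and suppose first that $\gamma$ is below a small constant. Take $\eta=\gamma^{4/5}$. Under $F$ the partial energies drift by at most $CTh^s\le\eta$. For a noncritical experiment, the second formula in (5.2) gives
$$|\varphi_F^t(y)-\varphi_0^t(y)|\le C\gamma/\eta=C\gamma^{1/5}.$$
Each critical experiment contributes a bounded amount to (5.1). Therefore
$$\mathrm{KL}(\mathbb P_F\|\mathbb P_0)\le CK\big(\sqrt\eta+\gamma^{2/5}\big)\le CKT\,h^{2s/5}.$$
If $\gamma$ is not small, the final bound still holds, because the divergence is at most $CK$. Apply Fano's inequality with $h=c(KT)^{-5/(2s+5d)}$. ∎

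This exponent is below $s/d$ for every $s$ and $d$, and it never exceeds $5/2$. At logarithmic duration, the advantage of sequential design thus grows without bound with the smoothness.

## 6. Conclusions and Future Extensions

For generic conservative mechanical systems, measurement error in the states costs only logarithmic factors relative to exact evaluation of the force. More generally, the separatrices of the approximate model indicate both where to start experiments and where a structured correction can be learned at this rate.

Several questions remain. We have not determined the optimal power of the logarithm, and we do not claim that the lower bounds for hidden regions and fixed designs are sharp. The design needs preparation errors that are polynomially small in $K$, and the rate under fixed preparation noise is open. Models without a saddle, such as the single-mass gravitational model of [1], are outside our upper bounds. It is natural to ask whether hyperbolic periodic orbits or escape thresholds can play the role of the saddle.
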